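\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{On a Fixed Finite-Dimensional Problem, the Set of Minimizers\\Decides Whether the Last Iterate Can Pay a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

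\begin{document}
\maketitle

\begin{abstract}
We determine how slowly the expected last-iterate error of the projected stochastic subgradient method with stepsizes $\gamma/\sqrt t$ can decay on a problem that does not depend on the horizon $n$.
We consider convex Lipschitz objectives in finite dimension and bounded, conditionally unbiased stochastic subgradients.
Once the lines contained in the set of minimizers are factored out, the error is $O(1/\sqrt n)$ if the dimension is one or if this set is bounded with nonempty interior.
Otherwise, it is $O\bigl(\log n/(\sqrt n\log\log n)\bigr)$ if the set is bounded, and $o\bigl((\log n)/\sqrt n\bigr)$ if it is unbounded.
For every prescribed set of minimizers, the corresponding bound is sharp along a subsequence.
In particular, no fixed problem in this class attains the worst-case order $(\log n)/\sqrt n$.
\end{abstract}

\section{Introduction}

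The stepsizes $\eta_t=\gamma/\sqrt t$ allow the projected stochastic subgradient method to be run without choosing a horizon.
On convex Lipschitz problems, its last iterate then has expected error $O\bigl((\log n)/\sqrt n\bigr)$ \cite{SZ,Orabona}.
Harvey et al.~\cite{Harvey} matched this bound in dimension growing with $n$, and Beretta, Cesari, and Colomboni~\cite{BCC} matched it on the real line.
The objective in \cite{BCC}, however, is $\epsilon\abs x$ with $\epsilon$ tuned to $n$.
An anytime method is run on one problem for longer and longer, so it remains to understand which \emph{fixed} problems pay the logarithm.

We answer this question for bounded, conditionally unbiased stochastic subgradients in finite dimension, by finding the slowest possible rate for every set of minimizers $S\subset\R^d$.
Lines contained in $S$ play no role, so suppose that there are none.
The rates are as follows.
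\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Set of minimizers & Expected error on each fixed problem\\
\hline
$d=1$, or $S$ bounded with nonempty interior & $O(1/\sqrt n)$\\
$d\ge2$ and $S$ bounded with empty interior & $O\bigl(\log n/(\sqrt n\log\log n)\bigr)$\\
$d\ge2$ and $S$ unbounded & $o\bigl((\log n)/\sqrt n\bigr)$\\
\hline
\end{tabular}
\end{center}
The upper bounds allow any closed convex domain and history-dependent noise, and their constants depend on the problem.
For no $S$ can the corresponding entry be improved.
The examples for the first two rows use noise that depends on state and time.
For the last row, every order below $(\log n)/\sqrt n$ is exceeded infinitely often on some smooth objective with additive bounded i.i.d.\ noise.
Thus, the logarithm of \cite{BCC} disappears on every fixed problem on the line, while it survives almost intact in the plane.

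The closest results concern constant stepsizes of order $1/\sqrt n$, for which Koren and Segal~\cite{KS} asked whether the logarithm persists in fixed dimension.
It does not without noise \cite{BCCPb}, on the line with additive i.i.d.\ noise \cite{BCCPa}, or with i.i.d.\ convex Lipschitz losses \cite{CC}.
For general bounded noise, Beretta et al.~\cite{BCCPc} proved that the worst case over horizon-dependent instances loses a constant factor on the line and a factor $\log n/\log\log n$ in each fixed dimension $d\ge2$.
This order is due to them, as is the idea of a planar trajectory that gains a fixed amount in each of many stages.
Theorems~\ref{thm:general} and~\ref{thm:flat} are counterparts of their bounds for decreasing stepsizes and a single problem.

Our main new tool is the potential of Section~\ref{sec:logfree}.
It removes the logarithm in every finite dimension, under arbitrary bounded noise, as soon as the sublevel sets are not thin.
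In particular, the loss found in \cite{BCCPc} and the loss found in \cite{BCC} correspond, on a fixed problem, to two different geometric features: flatness and unboundedness of $S$.

\section{The trichotomy}\label{sec:setting}

Fix $b,\gamma>0$ and let $\eta_t\coloneqq\gamma/\sqrt t$.
We write $\abs{\cdot}$ for Euclidean and operator norms and $\Pi_K$ for the projection onto $K$.
A \emph{problem} consists of a closed convex set $\cX\subset\R^d$, a convex $b$-Lipschitz function $f\colon\cX\to\R$ with a nonempty set of minimizers $S$, a deterministic $X_1\in\cX$, a filtration $(\cF_t)_{t\ge1}$, and $\cF_{t+1}$-measurable vectors $G_t$ such that, for all $t\ge1$,
\[
    X_{t+1}=\Pi_{\cX}(X_t-\eta_tG_t),
\qquad
    \abs{G_t}\le b,
\qquad
    g_t\coloneqq\E[G_t\mid\cF_t]\in\partial f(X_t).
\]
Here $f$ is extended by $+\infty$ outside $\cX$.
The error is $e_n\coloneqq\E f(X_n)-\min f$.

If $S$ is invariant under translations by a subspace $L$, then so are $f$ and $\cX$ \cite[Theorem~8.7]{Rock}.
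The components of the iterates in $L^\perp$ then form a problem with the same errors.
Conversely, every problem in $L^\perp$ extends to $\R^d$.
It therefore suffices to treat sets that contain no line.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $S\subset\R^d$ be a nonempty closed convex set that contains no line.
Consider the problems whose set of minimizers is $S$.
\begin{enumerate}
\item Suppose that $d=1$, or that $S$ is bounded with nonempty interior.
Every such problem satisfies $e_n=O(1/\sqrt n)$, and one of them satisfies $\limsup_n\sqrt n\,e_n>0$.
\item Suppose that $d\ge2$ and $S$ is bounded with empty interior.
Then
\[
    \limsup_{n\to\infty}\frac{\sqrt n\log\log n}{\log n}\,e_n
\]
is finite for every such problem, and positive for one of them.
\item Suppose that $d\ge2$ and $S$ is unbounded.
Every such problem satisfies $e_n=o\bigl((\log n)/\sqrt n\bigr)$.
For every sequence $\delta_n\to0$, one of them satisfies $e_n\ge\delta_n(\log n)/\sqrt n$ for infinitely many $n$.
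\end{enumerate}
\end{theorem}

The upper bounds are proved in Sections~\ref{sec:general} and~\ref{sec:logfree}, and the lower bounds, all with $\cX=\R^d$, in Sections~\ref{sec:unbounded} and~\ref{sec:bounded}.

Replacing $X_t$, $G_t$, and $f$ by $\alpha X_t$, $\beta G_t$, and $\alpha\beta f(\cdot/\alpha)$ dilates $S$ and turns $(b,\gamma)$ into $(\beta b,\alpha\gamma/\beta)$.
We may thus take $\gamma=1$ throughout, $b=1$ in the upper bounds, and any convenient $b$ in the examples.
We also take $\min f=0$ and write $D(x)\coloneqq\dist(x,S)$ and $D_t\coloneqq D(X_t)$.

For $t\le t'$ and a bounded $\cF_t$-measurable point $p\in\cX$, expanding the square gives the usual inequality
\begin{equation}\label{eq:basic}
    \E\abs{X_{t'}-p}^2+2\sum_{k=t}^{t'-1}\eta_k\bigl(e_k-\E f(p)\bigr)
\le
    \E\abs{X_t-p}^2+\sum_{k=t}^{t'-1}\eta_k^2.
\end{equation}
With $t=1$ and $p\in S$, it implies $\liminf_n\sqrt n\,e_n\le1/2$.
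Hence the lower bounds in items 2 and 3 can only hold along subsequences.

Finite dimension is also necessary.
In $\ell^2$, take $n_j\coloneqq2^{2^j}$ and $f(x)\coloneqq\frac18\sum_{j\ge1}\sqrt{(\log n_j)/n_j}\,\abs{x_j}$, start at the unique minimizer $0$, and put Rademacher noise in coordinate $j$ for $n_{j-1}\le t<n_j$.
The argument of \cite{BCC}, applied to that coordinate, gives $e_{n_j}\ge(\log n_j)/(32\sqrt{n_j})$.

\section{The general upper bound}\label{sec:general}

We first show that a fixed objective keeps the iterates closer to $S$ than the free noise would.

\begin{lemma}\label{lem:distance}
Every problem satisfies $\E D_n^2=o(\log n)$.
If $D$ is bounded on $\{f\le a\}$ for some $a>0$, in particular if $S$ is bounded, then $\E D_n^2=O(1)$.
\end{lemma}

\begin{proof}
Suppose that $c>0$ and $\rho\colon\cX\to[0,\infty)$ are such that $f\ge cD$ wherever $D>\rho$.
We have $D_t\le C_0\sqrt t$ with $C_0\coloneqq D_1+2$, and we may decrease $c$ so that $c'\coloneqq2c/C_0\le1$.
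Then $2\eta_tf(X_t)\ge(c'/t)\bigl(D_t^2-\rho(X_t)^2\bigr)$, and \eqref{eq:basic} with $p=\Pi_SX_t$ gives
\[
    \E D_{t+1}^2
\le
    \Bigl(1-\frac{c'}t\Bigr)\E D_t^2+\frac{c'}t\Bigl(\E\rho(X_t)^2+\frac1{c'}\Bigr).
\]
Hence $\E D_n^2\le D_1^2+1/c'+\max_{t\le n}\E\rho(X_t)^2$.

If $D\le R$ on $\{f\le a\}$, convexity gives
\begin{equation}\label{eq:growth}
    f(x)\ge\frac aR\,D(x)
\qquad
    \text{whenever }D(x)>R,
\end{equation}
and the choice $\rho=R$ proves the second claim.

For the first, assume $0\in S$, so that $\E\abs{X_t}^2\le\abs{X_1}^2+1+\log t$.
It suffices to show that $\rho(x)=\epsilon(1+\abs x)$ admits some $c>0$ for each $\epsilon>0$.
Otherwise, there are points $x_k$ with $D(x_k)>\epsilon(1+\abs{x_k})$ and $f(x_k)/\abs{x_k}\to0$.
They have no accumulation point, since it would lie in $S$.
Thus $\abs{x_k}\to\infty$ and, along a subsequence, $x_k/\abs{x_k}\to v$.
By convexity, $f(\lambda x_k/\abs{x_k})\to0$ for each $\lambda>0$, so $S$ contains the ray spanned by $v$.
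This gives $D(x_k)=o(\abs{x_k})$, a contradiction.
\end{proof}

In this section and the next, $n$ is large, $n_0\coloneqq\lceil n/4\rceil$, and $\eta\coloneqq\eta_{n_0}$, so that $\eta/2\le\eta_t\le\eta$ for $n_0\le t\le n$.
The vectors $\xi,\xi_1,\xi_2$ are independent standard Gaussians in $\R^d$, independent of the problem.
As in \cite{DD}, we track a Moreau envelope, here with a shrinking parameter:
\[
    \tau_t\coloneqq\sum_{k=t}^n\eta_k,
\qquad
    F_t\coloneqq\min_{p\in\cX}\Bigl\{f(p)+\frac{\abs{X_t-p}^2}{2\tau_t}\Bigr\}\le f(X_t).
\]

\begin{lemma}\label{lem:moreau}
For $n_0\le t\le t'\le n$, there is a random variable $\zeta$ with $\E e^\zeta\le1$ such that
\[
    F_{t'}\le F_t+6\eta\log(\tau_t/\tau_{t'})+\eta\zeta.
\]
\end{lemma}

\begin{proof}
Let $p$ attain $F_k$ and put $v_k\coloneqq(X_k-p)/\tau_k\in\partial f(p)$.
Monotonicity of $\partial f$ gives $\abs{v_k}^2\le\ip{v_k,g_k}$, so $\abs{v_k}\le1$.
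Since $X_k-\eta_kG_k-p=\tau_{k+1}v_k-\eta_k(G_k-v_k)$, using $p$ in $F_{k+1}$ yields
\[
    F_{k+1}-F_k
\le
    -\eta_k\Bigl(\frac{\abs{v_k}^2}2+\ip{v_k,G_k-g_k}\Bigr)+\frac{2\eta_k^2}{\tau_{k+1}}.
\]
The last term is at most $6\eta\eta_k/\tau_k\le6\eta\log(\tau_k/\tau_{k+1})$.
Let $\eta\zeta$ be the sum of the first terms over $t\le k<t'$.
Since $\abs{\ip{v_k,G_k}}\le\abs{v_k}$ and $\eta_k\le\eta$, Hoeffding's lemma gives $\E e^\zeta\le1$.
\end{proof}

Together with Lemma~\ref{lem:distance}, the next result proves the upper bounds in items 2 and 3 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:general}
There is a constant $C$, depending only on $d$, such that for every problem with $b=\gamma=1$ and all sufficiently large $n$,
\[
    e_n\le\frac C{\sqrt n}\Bigl(\E D_{n_0}^2+\frac{\log n}{\log\log n}\Bigr).
\]
\end{theorem}

\begin{proof}
Constants in this proof depend only on $d$.
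Let $\Lambda\coloneqq\log n$.
By Lemma~\ref{lem:distance}, we may assume $\E D_{n_0}^2\le\Lambda$.

\emph{Records.}
Call $t\in[n_0,n]$ a record if $e_t\le e_k$ for all $k\in[t,n]$.
Following \cite{SZ}, we use earlier iterates as comparators.
If $t$ is a record and $t^+$ is the next one, \eqref{eq:basic} with $p=X_t$ and $t'=n$ or $t'=n+1$ gives
\begin{equation}\label{eq:records}
    \E\abs{X_n-X_t}^2\le\eta\tau_t,
\qquad
    e_{t^+}-e_t\le\frac{\eta\tau_t}{2\tau_{t+1}}\le\frac{3\eta}2,
\end{equation}
because $e_{t^+}=\min_{t<k\le n}e_k$.
For any $t\in[n_0,n]$, taking $t'=n+1$ and the point $p$ that attains $F_t$ gives
\begin{equation}\label{eq:minF}
    \min_{t\le k\le n}e_k\le\E F_t+\eta/2.
\end{equation}
As $F_{n_0}\le C\eta D_{n_0}^2$, the error at the first record is at most $C\eta(1+\E D_{n_0}^2)$.
Moreover, Lemma~\ref{lem:moreau} and \eqref{eq:minF} give $e_t\le e_n\le C\eta\Lambda$ at every record.

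\emph{Windows.}
Set
\[
    R\coloneqq\Lambda^{1/(8d+12)},
\qquad
    M\coloneqq\Lambda^4,
\qquad
    K\coloneqq\{f\le\eta\Lambda^3\},
\]
and split $[n_0,n]$ into the windows $\{t:R^j\le\tau_t/\eta_n<R^{j+1}\}$.
There are at most $C\Lambda/\log\Lambda$ of them.
In a window that contains records, let $t$ and $t'$ be the first and the last, and put $\ell\coloneqq\sqrt{\eta\tau_t}$.
By Lemma~\ref{lem:moreau} and \eqref{eq:minF}, $e_{t'}-e_t\le C\eta\log R$.
We will show that
\begin{equation}\label{eq:window}
    e_{t'}-e_t\le C\eta
\end{equation}
in all but $C\sqrt\Lambda$ windows.
Since $n$ is a record, the theorem then follows by summing over the windows and using \eqref{eq:records} between them.

On $\{X_n\in K\}$, let $K_s\coloneqq(K-X_n)/s$ and $P_s\coloneqq\Pi_{K_s}\xi$.
For $s<s'$ we have $0\in K_{s'}\subset K_s$, and therefore
\[
    \abs{P_s-P_{s'}}^2\le\abs{\xi-P_{s'}}^2-\abs{\xi-P_s}^2,
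\qquad
    \abs{\xi-P_{s'}}\le\abs\xi.
\]
Each $s>0$ belongs to the interval $[\ell/M,M\ell]$ of at most $C$ windows.
Hence the sum over the windows of $\E[\one_{X_n\in K}\abs{P_{\ell/M}-P_{M\ell}}^2]$ is at most $C$.
In all but $C\sqrt\Lambda$ windows this expectation is at most $\Lambda^{-1/2}$.
Fix such a window.

\emph{The displacement is almost tangent to $K$.}
Let $w\coloneqq(X_t-X_n)/\ell$ and $\cG\coloneqq\{X_t,X_n\in K\}$.
Then $\E\abs w^2\le1$ and $\Pb(\cG^c)\le C\Lambda^{-2}$.
On $\cG$, let $N\coloneqq\xi-P_{M\ell}$.
There we have $Mw\in K_{\ell/M}$, so
$\ip{\xi-P_{\ell/M},Mw}\le\ip{\xi-P_{\ell/M},P_{\ell/M}}\le\abs\xi^2$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upperN}
    \E\bigl[\one_\cG\ip{N,w}_+\bigr]\le d/M+\Lambda^{-1/4}.
\end{equation}
Next, let $p\coloneqq\Pi_K(X_t+M\ell\xi)$ if $X_t\in K$ and $p\coloneqq X_t$ otherwise, and put $\widetilde P\coloneqq(p-X_t)/(M\ell)$.
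Applying \eqref{eq:basic} between $t$ and $n$ for each value of $\xi$ gives
\[
    2M\ell^2\,\E\ip{w,\widetilde P}
\le
    \E\abs{X_n-p}^2-\E\abs{X_t-p}^2
\le
    C\Lambda^3\ell^2.
\]
We always have $\abs{\widetilde P}\le\abs\xi$.
On $\cG$ we also have $\abs{\widetilde P-P_{M\ell}}\le\abs w/M$, because $I-\Pi_K$ is nonexpansive.
Thus $\E[\one_\cG\ip{w,P_{M\ell}}]\le C/\Lambda$, that is, $\E[\one_\cG\ip{N,w}]\ge-C/\Lambda$.
With \eqref{eq:upperN}, this yields
\begin{equation}\label{eq:tangent}
    \E\bigl[\one_\cG\abs{\ip{N,w}}\bigr]\le C\Lambda^{-1/4}=CR^{-2d-3}.
\end{equation}

\emph{A low point close to $X_n$.}
On $\cG$, let $\hat w\coloneqq w/\abs w$, with $\hat w=0$ if $w=0$, and $\theta\coloneqq\dist(-\hat w,K_{M\ell})\le1$.
At $\xi=-\hat w$ we have $\ip{N,-\hat w}\ge\abs N^2=\theta^2$.
Since $N$ is $1$-Lipschitz in $\xi$, we have $\ip{N,-\hat w}\ge\theta^2/2$ whenever $\abs{\xi+\hat w}\le\theta^2/2$.
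So \eqref{eq:tangent} gives $\E[\one_\cG\abs w\theta^{2d+2}]\le CR^{-2d-3}$.
If $\abs w\le R^{1/2}$ and $\theta\abs w>R^{-1/2}$, then $\abs w\theta^{2d+2}\ge R^{-2d-2}$.
By Markov's inequality, the event
\[
    \mathcal H\coloneqq\cG\cap\bigl\{\abs w\le R^{1/2},\ \theta\abs w\le R^{-1/2}\bigr\}
\]
has probability at least $1-C/R$.

On $\mathcal H$, take $y\in K$ with $\abs{y-X_n+M\ell\hat w}=M\ell\theta$ and set $\bar p\coloneqq(MX_t+\abs wy)/(M+\abs w)$.
Then $\abs{\bar p-X_n}\le\ell\theta\abs w\le\sqrt{\eta\tau_{t'}}$, and convexity gives $f(\bar p)\le f(X_t)+\eta$.
Hence
\[
    F_{t'}\le f(X_t)+2\eta+\abs{X_{t'}-X_n}^2/\tau_{t'}
\qquad\text{on }\mathcal H,
\]
and the last term has expectation at most $\eta$ by \eqref{eq:records}.
On the complement, Lemma~\ref{lem:moreau} gives
\[
    \E\bigl[\one_{\mathcal H^c}(F_{t'}-f(X_t))\bigr]\le C\eta(\log R)/R+\eta\,\E\zeta_+\le C\eta.
\]
Now \eqref{eq:window} follows from \eqref{eq:minF}.
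\end{proof}

\section{The logarithm-free upper bound}\label{sec:logfree}

Fix a level $a>0$, and let $V\coloneqq f/a$ and $u\coloneqq e^{-V}\in[0,1]$.
For $x\in\R^d$, $s>0$, and $r\ge1$, define the smooth functions
\[
    Z_r(x,s)\coloneqq\E u(x+s\xi/r),
\qquad
    Z\coloneqq Z_1,
\qquad
    Y(x,s)\coloneqq Z(x,s)^2-\E\min_{i=1,2}u(x+s\xi_i)^2.
\]
Notice that $0\le Y\le Z$.
For a smooth function $J(x,s)$ and a vector $v$, write
\[
    J'\coloneqq s\nabla_xJ,
\qquad
    J''\coloneqq s^2\nabla_x^2J,
\qquad
    \cL J\coloneqq-s\,\partial_sJ-\ip{v,J'}.
\]
For $v\in s\,\partial V(x)$, the quantity $\cL J/s^2$ is the rate of change of $J$ when $x$ moves along the negative subgradient $-v/s$ and $s^2$ decreases at rate $2$.

The next lemma says that $Z$ increases along this motion.
It also says that, when the increase and the slope are both small, $u$ looks the same around $x$ at smaller scales, as the indicator of a cone does.
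The model for such a statement is Huisken's monotonicity formula \cite{Huisken}.
We will use it to cancel the effect of the noise at one scale against its effect at another.

\begin{lemma}\label{lem:cone}
Let $z\in(0,1)$, $x\in\cX$, $v\in s\,\partial V(x)$, and $Z(x,s)\ge z$.
Then $\cL Z\ge0$ at $(x,s)$.
Moreover, with $\cE\coloneqq\cL Z+\abs v$ and constants $c,C>0$ depending only on $d$ and $z$:
\begin{enumerate}
\item $\cL Y\le2\cL Z-c\abs v$;
\item $\abs{\cL Z_r}+\abs{Z_r-Z}+\abs{Z_r'/r-Z'}+\abs{Z_r''/r^2-Z''}\le Cr\cE$ for every $r\ge1$;
\item $\abs{Y'}+\abs{Y''}\le C\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
We only use that $V$ is nonnegative, closed, and convex, so we may take $x=0$ and $s=1$.
We may also assume that $V$ is finite, has a Lipschitz gradient, and satisfies $\nabla V(0)=v$.
Indeed, the functions $y\mapsto\min_p\{V(p)+\abs{y+\epsilon v-p}^2/(2\epsilon)\}$ have these properties and converge pointwise to $V$ as $\epsilon\to0$.
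All quantities in the statement converge too, as one sees by moving the derivatives onto the Gaussian density.
(The approximations satisfy the hypothesis with $z/2$.)

Set
\[
    W(y)\coloneqq V(y)-V(0)-\ip{v,y},
\qquad
    w\coloneqq e^{-W},
\qquad
    m(y)\coloneqq\ip{\nabla W(y),y}.
\]
Convexity gives $0\le W\le m$.
Since $-\partial_sZ=\E[u(\xi)\ip{\nabla V(\xi),\xi}]$ and $Z'=\E[u(\xi)\xi]$, we have $\cL Z=\E[u(\xi)m(\xi)]\ge0$.

\emph{Item 1.}
The same computation gives
\[
    \cL(Z^2-Y)=\E\bigl[u(\xi_i)^2\bigl(2m(\xi_i)+\ip{v,\xi_i-\xi_j}\bigr)\bigr],
\]
where $\{i,j\}=\{1,2\}$ and $V(\xi_i)\ge V(\xi_j)$, ties being resolved by the one-sided derivative in $s$.
This ordering implies $\ip{v,\xi_i-\xi_j}\ge-m(\xi_i)$, so the inner bracket is at least $\abs{\ip{v,\xi_1-\xi_2}}$.
Now $\Pb(u(\xi)\ge z/2)\ge z/2$, so $u(\xi_i)\ge z/2$ with probability at least $z^2/4$.
For small $c$, we also have $\Pb(\abs{\ip{v,\xi_1-\xi_2}}<c\abs v)\le z^2/8$.
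Thus $\cL(Z^2-Y)\ge c\abs v$ after decreasing $c$, while $\cL(Z^2)=2Z\cL Z\le2\cL Z$.

\emph{Item 2.}
The quantities $Z_r$, $Z_r'/r$, $Z_r''/r^2$, and $-\partial_sZ_r$ equal $\E[u(\xi/r)k(\xi)]$ with, respectively,
\begin{equation}\label{eq:kernels}
    k(\xi)=1,\qquad \xi,\qquad \xi\xi^\top-I,\qquad d-\abs\xi^2.
\end{equation}
They are therefore bounded, and so are $Y'$ and $Y''$.
This proves items 2 and 3 when $\abs v>1$, so assume $\abs v\le1$.
From $u(y)=u(0)e^{-\ip{v,y}}w(y)$ we get
\begin{equation}\label{eq:untilt}
    \abs{u(y)-u(0)w(y)}\le\abs v\abs ye^{\abs y}.
\end{equation}
Let $\omega(r)\coloneqq\E w(\xi/r)$.
The Cauchy--Schwarz inequality gives $z\le e\,u(0)\sqrt{\omega(1)}$, so $u(0)\ge c$ and $\omega(1)\ge c$.
With a dot denoting the derivative in $r$,
\begin{equation}\label{eq:omega}
    r\dot\omega(r)=\E\bigl[w(\xi/r)(d-\abs\xi^2)\bigr]=\E\bigl[(wm)(\xi/r)\bigr]\ge0.
\end{equation}
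By \eqref{eq:untilt}, $\cL Z_r=u(0)r\dot\omega(r)+O(r\abs v)$.
In particular, $\sigma\coloneqq\dot\omega(1)=\E[(wm)(\xi)]\le C\cE$.

We claim that $\dot\omega(r)\le C\sigma$ for all $r\ge1$.
Write
\[
    \omega=\int_0^\infty e^{-h}\omega_h\,\mathrm dh,
\qquad
    \omega_h(r)\coloneqq\Pb\bigl(W(\xi/r)\le h\bigr).
\]
Each $\omega_h$ is nondecreasing, and the first identity in \eqref{eq:omega}, applied to an indicator, gives $\dot\omega_h(r)\le d$.
The set $\{(y,r):r>0,\ W(y/r)\le h\}$ is convex, and marginals of log-concave functions are log-concave \cite{Prekopa}.
So $\omega_h$ is log-concave, whence $\dot\omega_h(r)\le\dot\omega_h(1)/\omega_h(1)$.
Let $h_0\coloneqq\inf\{h>0:\omega_h(1)\ge\omega(1)/2\}$.
Then $\Pb(W(\xi)<h_0)\le\omega(1)/2$, and hence
\[
    \sigma\ge\E[(wW)(\xi)]\ge h_0\,\E\bigl[w(\xi)\one_{W(\xi)\ge h_0}\bigr]\ge h_0\,\omega(1)/2.
\]
Splitting the integral at $h_0$ gives $\dot\omega(r)\le dh_0+2\sigma/\omega(1)\le C\sigma$, as claimed.

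The bound on $\cL Z_r$ follows.
Moreover, $\phi\coloneqq w(\xi/r)-w(\xi)$ is nonnegative, $\E\phi\le Cr\sigma$, and \eqref{eq:omega} gives
$\E[\abs\xi^2\phi]=d\,\E\phi-r\dot\omega(r)+\sigma\le Cr\sigma$.
With \eqref{eq:kernels} and \eqref{eq:untilt}, this bounds the other three terms.

\emph{Item 3.}
We have $Y=\E[u(\xi_1)u(\xi_2)\chi]$, where
\[
    \chi\coloneqq1-e^{-\abs{V(\xi_1)-V(\xi_2)}}\le\abs v\abs{\xi_1-\xi_2}+\bigl(1-w(\xi_1)\bigr)+\bigl(1-w(\xi_2)\bigr).
\]
Differentiating the Gaussian densities and using \eqref{eq:untilt} gives
\[
    \abs{Y'}+\abs{Y''}\le C\abs v+C\,\E\bigl[(1+\abs\xi^2)w(1-w)\bigr],
\]
where $w$ is evaluated at $\xi$.
Finally, $\E[w(1-w)]\le\E[wW]\le\sigma$, and Gaussian integration by parts gives
$\E[(\abs\xi^2-d)w(1-w)]=\E[(2w-1)wm]\le\sigma$.
\end{proof}

We now follow $Z$ along the iterates, at the scales
\[
    s_t\coloneqq\Bigl(a^2+2a\sum_{k=t}^{n-1}\eta_k\Bigr)^{1/2},
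\qquad
    n_0\le t\le n.
\]
The next bound does not depend on the number of scales between $s_t$ and $s_n=a$.

\begin{lemma}\label{lem:super}
For each $z\in(0,1)$ there is $h_1$, depending only on $d$ and $z$, such that for all $a\ge h_1\eta$ and $n_0\le t\le n$,
\[
    \Pb\bigl(Z(X_t,s_t)\ge2z\ \text{ and }\ Z(X_n,a)<z\bigr)\le2\exp\Bigl(-\frac z3\,(a/\eta)^{1/5}\Bigr).
\]
\end{lemma}

\begin{proof}
Constants depend only on $d$ and $z$.
Let $q\coloneqq(a/\eta)^{1/5}$, which we may assume to be large.
Put $r\coloneqq q^2$, $\Delta\coloneqq Z_r-Z$, and
\[
    Q\coloneqq-Z+\frac Y4+\frac\Delta{r^2-1}-\frac{qr^2\Delta^2}{2(r^2-1)^2},
\qquad
    \Psi\coloneqq e^{qQ}.
\]
For $j\le3$, the partial derivatives of order $j$ in $(x,s)$ are $O(r^j/s^j)$ for $\Delta$ and $O(1/s^j)$ for $Z$ and $Y$.
Hence those of $\Psi$ of orders $1$, $2$, and $3$ are, everywhere,
\begin{equation}\label{eq:crude}
    O(q\Psi/s),\qquad O(q^2\Psi/s^2),\qquad O(q^4\Psi/s^3).
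\end{equation}

\emph{A differential inequality.}
Let $x\in\cX$, $Z(x,s)\ge z/2$, and $v\in s\,\partial V(x)$.
By Lemma~\ref{lem:cone},
\[
    \Delta=O(r\cE),
\qquad
    \Delta'=(r-1)Z'+O(r^2\cE),
\qquad
    \Delta''=(r^2-1)Z''+O(r^3\cE).
\]
We substitute these into $Q$ and use also $\Delta'=O(r)$ and $\Delta''=O(r^2)$.
The terms in $Z''$ cancel, leaving
\[
    Q'=-\frac r{r+1}Z'+O(q\cE),
\qquad
    Q''=-q\Bigl(\frac r{r+1}\Bigr)^2Z'Z'^\top+O(qr\cE).
\]
As $Q'$ and $Z'$ are bounded, the terms in $Z'Z'^\top$ cancel in $\Psi''=q\Psi(Q''+qQ'Q'^\top)$, and $\abs{\Psi''}\le Cq^4\cE\Psi$.
On the other hand, Lemma~\ref{lem:cone} gives
\[
    \cL Q\le-\tfrac12\cL Z-\tfrac c4\abs v+Cq\cE/r\le-c'\cE.
\]
Since $\cL\Psi=q\Psi\,\cL Q$, for large $q$ we obtain
\begin{equation}\label{eq:supersolution}
    \cL\Psi+q^{-4}\abs{\Psi''}\le0.
\end{equation}
If $N$ is an outer normal to $\cX$ at $x$, we may replace $v$ by $v+\lambda N$ for any $\lambda>0$.
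So \eqref{eq:supersolution} also implies $\ip{N,\nabla_x\Psi}\ge0$.

\emph{One step.}
Let $k<n$ and suppose that $Z(X_k,s_k)\ge z$.
A subscript $k$ denotes evaluation at $(X_k,s_k)$.
Write $X_{k+1}=X_k-\eta_kG_k-N$, where $N$ is an outer normal to $\cX$ at $X_{k+1}$ and $\abs N\le\eta_k$.
We have
\[
    \abs{X_{k+1}-X_k}\le\eta_k\le q^{-5}a\le q^{-5}s_k,
\qquad
    s_{k+1}-s_k=-a\eta_k/s_k+O(a^2\eta_k^2/s_k^3).
\]
Along this step, $\Psi$ changes by a bounded factor and $Z$ stays above $z/2$.
By Taylor's formula and \eqref{eq:crude},
\[
    \Psi_{k+1}-\Psi_k
\le
    -\ip{\nabla_x\Psi_k,\eta_kG_k+N}-\frac{a\eta_k}{s_k}\partial_s\Psi_k
    +C\frac{\eta_k^2}{s_k^2}\abs{\Psi_k''}+Cq^4\frac{a\eta_k^2}{s_k^3}\Psi_k.
\]
Moreover, $-\ip{\nabla_x\Psi_k,N}\le\ip{\nabla_x\Psi_{k+1}-\nabla_x\Psi_k,N}$, which is absorbed by the last two terms.
Taking $v=s_kg_k/a$, we get
\[
    \E[\Psi_{k+1}\mid\cF_k]
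\le
    \Bigl(1+Cq^4\frac{a\eta_k^2}{s_k^3}\Bigr)\Psi_k+\frac{a\eta_k}{s_k^2}\bigl(\cL\Psi_k+Cq^{-5}\abs{\Psi_k''}\bigr),
\]
and the last bracket is nonpositive by \eqref{eq:supersolution}.

\emph{Conclusion.}
We have $\sum_{k<n}a\eta_k/s_k^3\le\int_a^\infty s^{-2}\,\mathrm ds=1/a$.
The product of the factors above is thus at most $\exp(Cq^4\eta/a)=e^{C/q}\le2$.
Start at time $t$ and stop at the first time when $Z<z$, or at $n$.
The stopped value of $\Psi$ has conditional expectation at most $2\Psi_t$.
Finally, $Q\le-3z/2+Cq^{-3}$ where $Z\ge2z$, and $Q\ge-z-Cq^{-3}$ where $Z<z$.
Markov's inequality proves the claim.
\end{proof}

\begin{theorem}\label{thm:round}
Consider a problem with $b=\gamma=1$.
Suppose that there are $a_0,\kappa,R_0>0$ such that, for each $a\in(0,a_0]$, some $R\in[a,R_0]$ satisfies:
\begin{enumerate}
\item $D\le R$ on $\{f\le a\}$;
\item for every $x\in S$, the set $\{y:f(y)\le a,\ \abs{y-x}\le R\}$ has volume at least $\kappa R^d$.
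\end{enumerate}
Then $e_n=O(1/\sqrt n)$.
\end{theorem}

\begin{proof}
Constants may now depend on the problem.
Fix $a\in[h_2\eta,a_0]$, where $h_2\ge1$ is a large constant, and take the corresponding $R$.
We first show that
\begin{equation}\label{eq:confine}
    \Pb(D_t>2R)\le C\eta^2/a^2
\qquad
    \text{for }n/2\le t\le n.
\end{equation}
Let $\mu\coloneqq a/R\le1$, $\theta\coloneqq\mu/(8\eta)$, and $\varphi(x)\coloneqq\cosh(\theta(x-R)_+)$.
On $\{D_k>R\}$, concavity of the square root and \eqref{eq:growth} give
\[
    \E[D_{k+1}-D_k\mid\cF_k]\le\frac{-2\eta_kf(X_k)+\eta_k^2}{2D_k}\le-\frac{\eta_k\mu}2.
\]
The derivative of $\varphi$ vanishes on $[0,R]$ and is at least $\theta(\varphi-1)$, and its second derivative is at most $\theta^2\varphi$.
Since $\theta\abs{D_{k+1}-D_k}\le\theta\eta_k\le\mu/8$, the variables $\varphi_k\coloneqq\varphi(D_k)$ satisfy
\[
    \E[\varphi_{k+1}\mid\cF_k]
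\le
    \varphi_k-\frac{\eta_k\mu\theta}2(\varphi_k-1)+\eta_k^2\theta^2\varphi_k
\le
    \varphi_k-\frac{\eta_k\mu\theta}4(\varphi_k-2).
\]
As $\eta_k\mu\theta/4\ge\mu^2/64$ and $t-n_0\ge n/5$, we get
$\E[\varphi_t\mid\cF_{n_0}]\le2+\exp(\theta D_{n_0}-\mu^2n/320)$.
This is at most $3$ when $D_{n_0}\le\mu/(40\eta)$, because $n\eta^2\ge1$.
Therefore
\[
    \Pb(D_t>2R)\le\frac3{\cosh(a/(8\eta))}+\Bigl(\frac{40\eta R_0}a\Bigr)^2\E D_{n_0}^2,
\]
and \eqref{eq:confine} follows from Lemma~\ref{lem:distance}.

For large $h_2$ we have $s_{\lceil n/2\rceil}^2\ge a/(3\eta)\ge R_0^2$, while $s_n=a\le R$.
The last time $t$ with $s_t\ge R$ thus satisfies $t\ge n/2$ and $s_t^2\le R^2+2a\eta\le4R^2$.
If $D_t\le2R$, the second assumption, applied at $\Pi_SX_t$, gives
\[
    Z(X_t,s_t)\ge e^{-1}\kappa R^d\,(2\pi)^{-d/2}(2R)^{-d}e^{-9/2}\eqqcolon2z,
\]
where $z$ depends only on $d$ and $\kappa$.
At time $n$, Lipschitz continuity gives $Z(X_n,a)\le e^{-f(X_n)/a}\,\E e^{\abs\xi}$.
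With $C_1\coloneqq\log(\E e^{\abs\xi}/z)$, Lemma~\ref{lem:super} and \eqref{eq:confine} now yield
\[
    \Pb\bigl(f(X_n)>C_1a\bigr)\le C\eta^2/a^2
\qquad
    \text{for all }a\in[h_2\eta,a_0].
\]
Since $f(X_n)\le D_n\le C\sqrt n$, integrating the tail gives $e_n\le C\eta+C\eta^2\sqrt n=O(1/\sqrt n)$.
\end{proof}

This proves the upper bound in item 1 of Theorem~\ref{thm:main}.
Indeed, if $S$ is bounded with nonempty interior, or is a half-line in $\R$, the assumptions hold with $a_0=1$ and a constant $R$.
The remaining case is $d=1$ and, after a translation, $S=\{0\}$.
If $\cX=S$, there is nothing to prove.
Otherwise, take for $a_0$ a positive value of $f$, and let $R=\max\{\abs x:f(x)\le a\}$ and $\kappa=1$.

\section{The bounded-i.i.d.\ lower bound for unbounded sets}\label{sec:unbounded}

The example of \cite{BCC} lets the noise travel a distance $\sqrt{\log n}$ against a slope too small to stop it.
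On the line, a fixed objective cannot repeat this, because a slope used once confines all later iterates.
In dimension at least two, every horizon can be given a new direction.

\begin{theorem}\label{thm:unbounded}
Let $d\ge2$, let $S\subset\R^d$ be an unbounded closed convex set that contains no line, and let $\delta_n\to0$.
There is a problem on $\R^d$ with set of minimizers $S$ such that:
\begin{enumerate}
\item $f$ has a Lipschitz gradient and $X_1\in S$;
\item $G_t=\nabla f(X_t)+W_t$, where the coordinates of the vectors $W_t$ are i.i.d.\ scaled Rademacher random variables;
\item $e_n\ge\delta_n(\log n)/\sqrt n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $X_1=0\in S$ and let the $W_t$ be independent and uniform on $\{-1,1\}^d$.
The recession cone $\mathcal C$ of $S$ is nonzero and contains no line, so its polar $\mathcal C^\circ$ has nonempty interior.
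Let $\mathcal A$ be a countable dense set of unit vectors in this interior, and let $h\ge0$ be the support function of $S$.
The domain of $h$ has closure $\mathcal C^\circ$ \cite[Corollary~14.2.1]{Rock}.
Since $h$ is closed and convex, it is finite and continuous on the interior of $\mathcal C^\circ$ and is determined by its values there.
Therefore
\[
    S=\{x:\ip{a,x}\le h(a)\text{ for all }a\in\mathcal A\}.
\]
Let $H(x)\coloneqq\int_0^x\min\{y_+,1\}\,\mathrm dy$.
We construct
\[
    f(x)\coloneqq\sum_{i\ge1}\epsilon_iH\bigl(\ip{a_i,x}-h(a_i)\bigr),
\qquad
    a_i\in\mathcal A,
\qquad
    0<\epsilon_{i+1}\le\epsilon_i/2,
\qquad
    \epsilon_1=1/2.
\]
The odd terms enumerate $\mathcal A$, each with half the preceding weight, so the set of minimizers is $S$.
Both $f$ and $\nabla f$ are $1$-Lipschitz.
In particular, $\abs{G_t}\le1+\sqrt d$ and the maps $x\mapsto x-\eta_t\nabla f(x)$ are nonexpansive.

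Suppose that $i$ is even and the earlier terms have been chosen.
The open cone
\[
    O\coloneqq\{x:\ip{a_j,x}<0\text{ for all }j<i\}
\]
contains $\mathcal C\setminus\{0\}$.
The latter is a nonempty, proper, relatively closed subset of the connected set $\R^d\setminus\{0\}$, so it is not open.
Hence there is a unit vector $v\in O\setminus\mathcal C$, and we can choose $a_i\in\mathcal A$ with $\ip{a_i,v}>0$.

For large $n$, put $\lambda\coloneqq\sqrt{\log n}$ and $\widetilde X_t\coloneqq\lambda v-\sum_{k<t}\eta_kW_k$, and consider the event
\[
    E_n\coloneqq\bigl\{\widetilde X_t\in O\text{ for all }t\le n,\ \ip{a_i,\widetilde X_n}>4\lambda\bigr\}.
\]
The increments of $\widetilde X_t/\lambda$ are independent, centered, and uniformly small, and their total covariance up to time $n$ tends to $I$.
By the invariance principle \cite{Prokhorov}, the interpolated path, parametrized by its normalized variance, converges in law to a Brownian motion on $[0,1]$ started at $v$.
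The event $E_n$ corresponds to an open set of paths, which contains a path moving along the ray through $v$.
Since Wiener measure has full support, there is $p>0$ such that $\Pb(E_n)\ge p$ for all large $n$.
Choose such an $n\ge i$ with
\[
    \delta_n\le p/4,
\qquad
    \lambda\ge h(a_i)+1/2,
\qquad
    \epsilon_i\coloneqq\frac{\lambda}{4\sqrt n}\le\frac{\epsilon_{i-1}}2.
\]
Whatever the later terms are, $\abs{\nabla f}\le2\epsilon_i$ on $O$.
On $E_n$, nonexpansiveness thus gives $\abs{X_{t+1}-\widetilde X_{t+1}}\le\abs{X_t-\widetilde X_t}+2\epsilon_i\eta_t$, and so
$\abs{X_n-\widetilde X_n}\le\lambda+4\epsilon_i\sqrt n=2\lambda$.
Consequently $\ip{a_i,X_n}\ge2\lambda$ and $f(X_n)\ge\epsilon_i\lambda$ on $E_n$.
We conclude that $e_n\ge p(\log n)/(4\sqrt n)\ge\delta_n(\log n)/\sqrt n$.
\end{proof}

\section{The remaining lower bounds}\label{sec:bounded}

The next objective is a narrow valley whose floor and walls rise in turn.
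The noise keeps the iterate on whichever of the two is less steep while moving it uphill.

\begin{theorem}\label{thm:flat}
Let $d\ge2$ and let $S\subset\R^d$ be a nonempty compact convex set with empty interior.
There are a problem on $\R^d$ with set of minimizers $S$ and a constant $c>0$ such that $e_n\ge c\log n/(\sqrt n\log\log n)$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Call the first two coordinates $x$ and $y$, and choose them so that $0\in S\subset\{x\le0,\ y=0\}$.

\emph{One block.}
For an even integer $K\ge2$, let
\[
    n\coloneqq K^{32K},
\qquad
    \rho\coloneqq K^2,
\qquad
    a_0\coloneqq0,
\qquad
    a_k\coloneqq\rho^{2k-4K}\quad(1\le k\le K).
\]
Then $n^{-1/4}\le a_1<\dots<a_K=n^{-1/8}$ and $K\ge\log n/(32\log\log n)$.
Set $p_0\coloneqq0$ and $p_k\coloneqq p_{k-1}+\eta_n/(8(a_k-a_{k-1}))$, so that $p_K-p_k\le\eta_n/a_{k+1}$ for $k<K$.
Let $A_K$ and $B_K$ be the continuous functions that vanish on $(-\infty,0]$ and whose slopes on $(p_{k-1},p_k)$ are, respectively,
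\[
    (a_k,a_{k-1})\quad\text{for odd }k,
\qquad
    (a_{k-1},a_k)\quad\text{for even }k.
\]
Both have slope $a_K$ beyond $p_K$.
They are convex and nondecreasing, with $0\le A_K-B_K\le\eta_n/8$ and $A_K(p_K)\ge K\eta_n/16$.

\emph{The objective.}
Let $o_j\coloneqq4^{-j}$.
Choose even integers $K_1<K_2<\cdots$, with horizons $n_j$, such that $\sum_{i>j}n_i^{-1/8}\le1/n_j$ and each $K_j$ is sufficiently large in terms of $j$ and $K_{j-1}$.
Define
\[
    A(x)\coloneqq\sum_{j\ge1}A_{K_j}(x-o_j),
\qquad
    B(x)\coloneqq\sum_{j\ge1}B_{K_j}(x-o_j),
\]
\[
    f\coloneqq\max\bigl\{A(x),\ B(x)+\abs y,\ A(D/2)\bigr\}.
\]
This function is convex and $2$-Lipschitz, and it vanishes exactly on $S$.
The iterates will stay in the $(x,y)$-plane with $\abs y\le x$, where $A(D/2)\le A(x)$.
At $y=0$ we use the subgradient $(A'(x),0)$, with derivatives taken from the left.
For $x\le o_{j-1}$ we have $A-B\le\eta_{n_j}/4$, so if also $\abs y\ge\eta_{n_j}/4$ we use the subgradient $(B'(x),\sign y)$.
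Each coordinate of the noise will be at most $1$ in absolute value, so that $\abs{G_t}\le3$.

Start at $(o_1,0)$.
Round $j$ will end at time $n_j$ with $y=0$ and $x\in[o_j/3,2o_j]$.
We describe this round, writing $K=K_j$ and $n=n_j$; the symbol $o(1)$ refers to $K\to\infty$.
Let
\[
    T_1\coloneqq\lfloor n/\log n\rfloor,
\qquad
    T_k\coloneqq\rho^2/a_k^2\quad(2\le k\le K),
\qquad
    T_{K+1}\coloneqq0.
\]

\emph{The descent.}
There is no noise until time $n-T_1$.
The slope of $A$ is at least $n^{-1/4}$ to the right of $o_j$, at most $2n^{-1/8}$ on $(o_j,o_{j-1}]$, and at most $1/n$ on $(-\infty,o_j]$.
For $j\ge2$, steps have length at most $\eta_{n_{j-1}}$ and cannot jump over $(o_j,o_{j-1}]$.
Hence at time $n-T_1$ we have $y=0$ and $o_j-3n^{-1/8}\le x\le o_j$.

\emph{The climb.}
Stage $k$ consists of the updates at times $t$ with $T_{k+1}<n-t\le T_k$.
Vertical noise is used only at the first update of a stage.
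\begin{itemize}
\item In an odd stage, it sends $y$ from $0$ to $\pm\eta_n/2$ with equal probabilities.
Each later update changes $\abs y$ into $\eta_t-\abs y$.
Thus $\abs y-\eta_n/2$ is an alternating sum of the decreasing numbers $\eta_t-\eta_n\in[0,\eta_n/4]$, and $\abs y$ stays in $[\eta_n/4,3\eta_n/4]$.
\item In an even stage, let $\bar y$ be the result of a noiseless first update, made at time $t$.
We replace it by a random element of $\{0,\eta_{t+1}\sign\bar y\}$ with mean $\bar y$.
After one more update $y=0$, and it stays there.
\end{itemize}
In stage $k$, the horizontal noise displaces $x$ by $\pm\eta_n$ with equal probabilities if $x\le o_j+p_k-\eta_n$, and is zero otherwise.
Hence $x\le o_j+p_k$ throughout the stage.
Except in at most two updates, the horizontal component of the subgradient is then at most $a_{k-1}+1/n$.

If $x$ falls to $o_j/2$ or below, we \emph{abort}: the horizontal noise is switched off for the rest of the round.
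This guarantees $x\in[o_j/3,2o_j]$.
Since $a_{k-1}T_k\le n^{1/4}$, the total horizontal drift during the climb is $o(1)$.
The total variance is at most $\eta_n^2T_1\le1/\log n$.
By Doob's maximal inequality, we abort with probability $o(1)$.

\emph{The climb succeeds.}
Let $x_t$ be the first coordinate of $X_t$, and put
\[
    h_t\coloneqq(o_j+p_K-x_t)/\eta_n\ge0,
\qquad
    v_t\coloneqq n-t+\rho^2,
\qquad
    U(h,v)\coloneqq\operatorname{erf}\bigl(h/\sqrt{2v}\bigr).
\]
We have $\partial_vU=\frac12\partial_h^2U$, $\abs{\partial_hU}\le v^{-1/2}$, and $\abs{\partial_vU}\le\abs hv^{-3/2}$.
At time $n-T_1$, $U(h_t,v_t)=O(n^{-1/8}\sqrt{\log n})$.
Until we abort, the expected increase of $U(h_t,v_t)$ in stage $k$ has three sources.
\begin{itemize}
\item The drift contributes $O(a_{k-1}\sqrt{T_k}+n^{-1/2}+1/\rho)=O(1/\rho)$, including the two exceptional updates.
\item Apart from the drift, an update with horizontal noise contributes $O(v_t^{-2})$, by Taylor's formula and the heat equation.
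These terms sum to $O(1/\rho)$.
\item Apart from the drift, an update without horizontal noise contributes $O(h_tv_t^{-3/2})$.
If $k<K$, such an update has $h_t\le2/a_{k+1}$ and $v_t>\rho^2/a_{k+1}^2$.
If $k=K$, it has $h_t\le1$ and $v_t>\rho^2$.
In both cases these terms sum to $O(1/\rho)$.
\end{itemize}
The stopped value of $U$ is nonnegative and has expectation $o(1)+O(K/\rho)=o(1)$.
Since $v_n=\rho^2$, with probability at least $1/2$ we do not abort and $h_n\le\rho$.
On this event,
\[
    f(X_n)\ge A_K(p_K)-a_K\rho\,\eta_n\ge(K/16-1)\eta_n,
\]
which proves the claim at each $n=n_j$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Only the example in item 1 is left.
Take $f\coloneqq D/4$, with subgradient $0$ on $S$.
If $d\ge2$, restrict the starting point and the noise to the line through two points of $S$ at maximal distance.
Along this line the subgradients are parallel to it, so we may assume that $S$ is a proper closed interval of $\R$.

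At deterministic times $n_1<n_2<\cdots$, use noise $\pm1/2$ with equal probabilities.
If $X_{n_j}$ is not in the interior of $S$, then $f(X_{n_j+1})\ge\eta_{n_j}/16$ with conditional probability at least $1/2$.
At all other times, use no noise outside $S$, and inside $S$ use a symmetric jump of length $\min\{\eta_t/2,\dist(X_t,\partial S)\}$.

Under this second rule, an iterate that enters $S$ stays there.
It is then a martingale with bounded increments that is bounded on one side, so its squared jumps are almost surely summable.
Since $\sum_t\eta_t^2=\infty$, the minimum is attained by the distance infinitely often, and each such jump lands on $\partial S$ with probability at least $1/2$.
Hence, almost surely, the iterate is eventually outside the interior of $S$.
We can therefore choose $n_j$ inductively so that this holds at time $n_j$ with probability at least $1/2$, which gives $e_{n_j+1}\ge\eta_{n_j}/64$.
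\end{proof}

\begin{thebibliography}{99}

\bibitem{BCC}
G.~Beretta, T.~Cesari, and R.~Colomboni.
The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one.
arXiv:2610.30143, 2026.

\bibitem{BCCPa}
G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice.
New bounds for the last iterate of the stochastic subgradient method.
arXiv:2606.24879, 2026.

\bibitem{BCCPb}
G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice.
A minimax analysis of the last iterate of the subgradient method in finite dimension.
arXiv:2607.15980, 2026.

\bibitem{BCCPc}
G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice.
Sharp last-iterate bounds for the stochastic subgradient method.
arXiv:2611.27922, 2026.

\bibitem{CC}
T.~Cesari and R.~Colomboni.
Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes.
arXiv:2612.11644, 2026.

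\bibitem{DD}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem{Harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, 2019.

\bibitem{Huisken}
G.~Huisken.
Asymptotic behavior for singularities of the mean curvature flow.
\emph{Journal of Differential Geometry}, 31(1):285--299, 1990.

\bibitem{KS}
T.~Koren and S.~Segal.
Open problem: Tight convergence of SGD in constant dimension.
In \emph{Conference on Learning Theory}, 2020.

\bibitem{Orabona}
F.~Orabona.
Last iterate of SGD converges (even in unbounded domains).
Blog post, \emph{Parameter-free Learning and Optimization Algorithms}, 7 August 2020.

\bibitem{Prekopa}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
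\emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{Prokhorov}
Yu.~V. Prokhorov.
Convergence of random processes and limit theorems in probability theory.
\emph{Theory of Probability and Its Applications}, 1(2):157--214, 1956.

\bibitem{Rock}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{SZ}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{International Conference on Machine Learning}, 2013.

\end{thebibliography}

\end{document}
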